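\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\hM}{\hat{\mathcal{M}}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Regret Bound for\\ Risk-Sensitive Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bastani, Ma, Shen and Xu stated a $\sqrt K$ regret bound for episodic reinforcement learning with quantile-weighted objectives such as CVaR. We derive their bound, with its constant, from one coupling and one telescoping sum. The statement needs a correction, because an optimal policy of the optimistic model can behave badly after a reward it has never seen. With suitable tie-breaking, our proof covers their algorithm for every concave weighting and all reward distributions. If rewards are passed to the policy through their ranks, it covers every Lipschitz weighting, every reward distribution and every planner.
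\end{abstract}

\section{Introduction}

A risk-sensitive agent judges a policy $\pi$ by the whole distribution of its return $Z^{(\pi)}$. A standard choice is to average the quantiles of the return against a weighting function $G$:
\begin{align*}
\Phi(\pi)=\int_0^1F^\dagger_{Z^{(\pi)}}(\tau)\,dG(\tau).
\end{align*}
The mean and the conditional value-at-risk (CVaR) both have this form. Bastani, Ma, Shen and Xu~\cite{bmsx} proposed an optimistic algorithm for such objectives in an unknown Markov decision process (MDP) with $S$ states, $A$ actions and horizon $T$. Their main result \cite[Theorem 4.1]{bmsx} says that if $G$ is $L_G$-Lipschitz, then with probability at least $1-\delta$ the regret over $K$ episodes is at most
\begin{align}
\label{eq:bound}
4\,T^{3/2}L_G\,S\sqrt{5SAK\log(4SAK/\delta)}.
\end{align}

We give a short proof of (\ref{eq:bound}). The idea is to view the optimistic MDP as the true MDP with occasional good luck: a reward is raised, or the agent jumps to a state that pays the maximum from then on. Running the two side by side proves optimism (Lemma~\ref{lem:optimism}), and a telescoping sum bounds what the luck is worth (Lemma~\ref{lem:telescope}). This removes the case analysis of the quantile function, the reduction to an augmented MDP, the distributional Bellman recursions, the passage through the empirical MDP, and the $\ell_1$ concentration bound used in~\cite{bmsx}.

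The theorem cannot be proved exactly as printed. It allows the planner to return any optimal policy, and some optimal policies incur linear regret (Proposition~\ref{prop:counter}). The cause is that a uniform bound on the error of a reward CDF controls monotone functions of the reward, while a policy may react to the reward in an arbitrary way. Theorem~\ref{thm:main} proves (\ref{eq:bound}) in two forms.
\begin{itemize}
\item \emph{For the algorithm of~\cite{bmsx}}, it holds whenever the monotonicity implicit in their proof is present. This includes CVaR with the planner they use, and every concave $G$ with suitable tie-breaking. It also holds for any $G$ and any planner when each reward takes at most $2S$ values.
\item \emph{In the full generality claimed in~\cite{bmsx}}, it holds once samples reach the planner in doubling batches and rewards reach the policy through their ranks. The extra ingredient is that uniform spacings are exchangeable, so any function of a rank may be sorted into a monotone one (Lemma~\ref{lem:ranks}).
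\end{itemize}

\textbf{Related work.}
The optimistic MDP and the bound are due to~\cite{bmsx}; a fictitious state of maximal reward already appears in R-max~\cite{rmax}. Later papers analyze other algorithms. Wang, Kallus and Sun~\cite{wks} obtain sharper rates for CVaR, and use couplings to study discretized rewards. Chen et al.~\cite{chen} treat Lipschitz risk measures through a simulation lemma for return distributions, which is the closest relative of Lemma~\ref{lem:telescope}. Both papers take the reward distributions to be known, and the recent work~\cite{azk} on smoothed quantiles takes rewards to be deterministic, so the difficulty above does not arise for them.

Most of our tools are classical. They are the tail formula for distorted expectations~\cite{dhaene}, the reduction of concave weightings to expected utility~\cite{ru,bo,bg}, the simulation argument~\cite{ks}, doubling and counting of visits~\cite{joa}, and the independence of sequential ranks that underlies conformal prediction~\cite{vgs}. We have not found the counterexample, or this use of ranks, in earlier work.

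\section{Problem Formulation}

\textbf{Markov decision process.}
The MDP $\M$ has finite state and action sets of sizes $S$ and $A$, a known initial distribution, and horizon $T$. Playing $a$ in $s$ yields a reward in $[0,1]$ with CDF $F_{s,a}$ and, independently, a next state drawn from $P(\cdot\mid s,a)$. As in~\cite{bmsx}, one of the states is an absorbing state $s_\infty$ that pays $1$ and is never visited in $\M$; thus $S\ge2$. A policy draws $a_t$ from a distribution $\pi_t(\cdot\mid\xi_t)$ that may depend on the whole history $\xi_t=(s_1,a_1,r_1,\dots,s_t)$. The return is $r_1+\dots+r_T$.

\textbf{Risk-sensitive objective.}
For a CDF $F$, let $F^\dagger(\tau)=\inf\{x:F(x)\ge\tau\}$. For $\tau\in(0,1]$,
\begin{align}
\label{eq:galois}
F^\dagger(\tau)\le x\iff\tau\le F(x).
\end{align}
In particular, $F^\dagger(v)$ has CDF $F$ when $v$ is uniform on $(0,1)$. For a random variable $X\in[0,T]$, put $\Phi(X)=\int_0^1F_X^\dagger\,dG$. We write $\Phi(\pi)$ when $X$ is the return of $\pi$ in $\M$, and $\pi^*$ for a maximizer. CVaR at level $\alpha$ is the case $G(\tau)=\min\{\tau/\alpha,1\}$, with $L_G=1/\alpha$.

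\textbf{Assumptions.}
We keep two assumptions from~\cite{bmsx}. Their remaining one, that the top quantile of the return equals $T$, is not needed.
\begin{assumption}
$G$ is nondecreasing and $L_G$-Lipschitz, with $G(0)=0$ and $G(1)=1$. Hence $L_G\ge1$.
\end{assumption}
\begin{assumption}
The learner has a \emph{planner}, which returns a $\Phi$-optimal policy for a given MDP.
\end{assumption}
Let $\E_k$ denote expectation given everything before episode $k$, and let $\Phi(\pi^{(k)})$ be the objective of the return of episode $k$ under this conditional law. The regret is $\sum_{k=1}^K(\Phi(\pi^*)-\Phi(\pi^{(k)}))$. We bound this sum with probability $1-\delta$; its expectation then exceeds the bound by at most $\delta KT$.

\section{Optimal Risk-Sensitive Policies}

We first turn differences of $\Phi$ into differences of expected utility. We then identify the optimal policies that tolerate errors in the reward distribution.

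\begin{lemma}
\label{lem:linear}
For any $X,Y\in[0,T]$ there is $c:[0,T]\to[0,L_G]$ such that
\begin{align}
\label{eq:linear}
\Phi(Y)-\Phi(X)\le\int_0^Tc(x)\big(\PP[Y>x]-\PP[X>x]\big)\,dx=L_GT\big(\E u(Y)-\E u(X)\big),
\end{align}
where $u(z)=(L_GT)^{-1}\int_0^zc$ is nondecreasing with values in $[0,1]$. If $G$ is concave, $c$ need not depend on $X$. Also, $\Phi(Y)-\Phi(X)\le L_G\,\E(Y-X)_+$ for any joint law of $X$ and $Y$.
\end{lemma}
\begin{proof}
Let $\tau$ have CDF $G$. By (\ref{eq:galois}), $\Phi(X)=\E F_X^\dagger(\tau)=\int_0^T(1-G(F_X(x)))\,dx$. Take $c(x)$ to be the slope of the chord of $G$ between $F_Y(x)$ and $F_X(x)$, or $0$ if they coincide. If $G$ is concave, take instead a one-sided derivative of $G$ at $F_Y(x)$. The equality in (\ref{eq:linear}) is Fubini's theorem. For the last claim, use $\PP[Y>x]-\PP[X>x]\le\PP[X\le x<Y]$.
\end{proof}

\textbf{Monotone policies.}
Let $\hat\pi$ be a policy with return $\hat Z$ in an MDP $\hM$. For $u:[0,T]\to[0,1]$ and any history $\xi$, possible in $\hM$ or not, let $V^u(\xi)$ be the expectation of $u(\text{return})$ when $\hat\pi$ completes $\xi$ in $\hM$. The return here includes the rewards in $\xi$. Call $\hat\pi$ \emph{monotone} if for every $X\in[0,T]$ there is such a $u$ for which $V^u(\xi)$ is nondecreasing in the last reward of $\xi$ and
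\begin{align}
\label{eq:monotone}
\Phi(\hat Z)-\Phi(X)\le L_GT\big(\E u(\hat Z)-\E u(X)\big).
\end{align}
By Lemma~\ref{lem:linear}, this holds whenever the probability of finishing above each level $x$ is nondecreasing in the last reward. That is the property used implicitly in \cite[Appendix C]{bmsx}.

\begin{proposition}
\label{prop:concave}
If $G$ is concave, every MDP that has an optimal policy has a monotone optimal policy. For CVaR, the exact planner of~\cite{bo}, recalled in \cite[Appendix D]{bmsx}, returns one.
\end{proposition}
\begin{proof}
Let $Y$ be an optimal return, and take $u$ from Lemma~\ref{lem:linear}, independent of $X$. Let $\hat\pi$ maximize $\E u(\text{return})$ by backward induction at every state and every value $y$ of the accumulated reward. Expectations and maxima preserve monotonicity in $y$, so $V^u$ is nondecreasing in $y$. Since $\E u(\hat Z)\ge\E u(Y)$, taking $X=\hat Z$ in (\ref{eq:linear}) gives $\Phi(\hat Z)=\Phi(Y)$. For general $X$, (\ref{eq:linear}) then gives (\ref{eq:monotone}).

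For CVaR, $\Phi(X)=\max_{q\in[0,T]}\{q-L_G\E(q-X)_+\}$~\cite{ru}. The planner finds a $q$ attaining this maximum for an optimal return $Y$, and runs the same backward induction with $u(z)=\min\{z,q\}/T$. This $u$ also satisfies $\Phi(Y)-\Phi(X)\le L_GT(\E u(Y)-\E u(X))$ for all $X$, so the argument applies.
\end{proof}

\section{Upper Confidence Bound Algorithm}

\textbf{Optimistic MDP.}
Set $\ell=\log(6SAK/\delta)>2$, $\epsilon_0=1$ and $\epsilon_n=\min\{1,\sqrt{\ell/(2n)}\}$. Suppose that $n$ samples from a pair $(s,a)$, $s\ne s_\infty$, have been \emph{released} to the planner before episode $k$. Let $\tilde P$ and $\tilde F$ be their empirical transition law and reward CDF, chosen arbitrarily if $n=0$. The MDP $\hM^{(k)}$ has
\begin{align*}
\hat P(s'\mid s,a)=\big(\tilde P(s'\mid s,a)-\epsilon_n\big)_+\quad(s'\ne s_\infty),
\qquad
\hat F_{s,a}(r)=\big(\tilde F_{s,a}(r)-\epsilon_n\big)_+\quad(r<1).
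\end{align*}
The missing mass goes to the state $s_\infty$ and to the reward $1$, respectively.\footnote{This is the construction of \cite[Section 4]{bmsx} with two misprints corrected: the mass sent to $s_\infty$ must make $\hat P$ sum to one, and the inequality in the empirical CDF must be reversed. Capping $\epsilon_n$ at $1$ does not change the MDP.}

\begin{algorithm}[t]
\caption{Upper Confidence Bound Algorithm}
\label{alg:main}
\begin{algorithmic}[1]
\FOR{$k=1,\dots,K$}
\STATE Build $\hM^{(k)}$ from the released samples and obtain $\hat\pi^{(k)}$ from the planner
\STATE Observe $s_1$ and set $\xi_1=(s_1)$
\FOR{$t=1,\dots,T$}
\STATE Play $a_t\sim\hat\pi^{(k)}_t(\cdot\mid\xi_t)$ in $\M$, and observe $r_t$ and $s_{t+1}$
\STATE Form the reported reward $\rho_t$ and set $\xi_{t+1}=(\xi_t,a_t,\rho_t,s_{t+1})$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Reported rewards.}
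In the \emph{original version} of Algorithm~\ref{alg:main}, every sample is released at once and $\rho_t=r_t$. This is the algorithm of~\cite{bmsx}.

In the \emph{rank version}, the samples of a pair are released only when its visit count reaches a power of two. Until then they are \emph{held}. Suppose $m$ samples of $(s_t,a_t)$ are held when $r_t$ arrives, and $j$ of them have a smaller reward. Ties are broken by an independent uniform tag attached to each sample. The learner reports
\begin{align*}
\rho_t=\hat F_{s_t,a_t}^\dagger(\tau_t),\qquad\text{where }\tau_t\text{ is uniform on }I_j=\Big(\frac j{m+1},\frac{j+1}{m+1}\Big).
\end{align*}
In both versions, regret is measured with the true rewards.

\textbf{Theoretical guarantees.}
\begin{theorem}
\label{thm:main}
Let $\delta\in(0,1]$, and run Algorithm~\ref{alg:main} in any one of the following ways:
\begin{itemize}
\item[(a)] the original version, with a planner that returns monotone policies;
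\item[(b)] the original version, with any planner, when each $F_{s,a}$ is supported on at most $2S$ points;
\item[(c)] the rank version, with any planner and any reward distributions.
\end{itemize}
With probability at least $1-\delta$, the regret is at most $8\,T^{3/2}L_G\,S\sqrt{SAK\ell}$.
\end{theorem}
This implies (\ref{eq:bound}), because $\ell\le\frac54\log(4SAK/\delta)$. The original version does need some hypothesis.

\begin{proposition}
\label{prop:counter}
For $S=A=T=2$ and $G(\tau)=\tau$, there are an MDP and a planner for which the original version has regret at least $K/2$ almost surely.
\end{proposition}
\begin{proof}
There is one state besides $s_\infty$. Action $0$ pays a uniform reward in $[0,\frac12]$, and action $1$ pays a uniform reward in $[\frac12,1]$. The planner takes an optimal policy of $\hM^{(k)}$ and alters it to play $a_2=0$ whenever $r_1$ is not among the finitely many rewards possible in $\hM^{(k)}$. The altered policy is still optimal in $\hM^{(k)}$. In $\M$ it plays $a_2=0$ almost surely, and so loses at least $\frac12$ per episode.
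\end{proof}

The step of~\cite{bmsx} that fails in this example is in the proof of their Lemma 5.3. There, an integration by parts treats the continuation probability as having total variation at most one in the reward.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

We prove optimism by a coupling, and then reduce the regret of an episode to one-step errors. These errors are immediate in cases (a) and (b), and are bounded by sorting in case (c). The union bound and the sum over episodes are routine and appear in Appendix~\ref{app}.

The regret never exceeds $KT$, and $L_G\ge1$. The theorem is therefore trivial unless
\begin{align}
\label{eq:large}
K>64\,S^3AT\ell,
\end{align}
which we now assume. Call episode $k$ \emph{good} if the estimates used for $\hM^{(k)}$ satisfy $\|\tilde P-P\|_\infty\le\epsilon_n$ and $\|\tilde F-F\|_\infty\le\epsilon_n$ at every pair with $s\ne s_\infty$. Whether an episode is good is determined before it starts.

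\begin{lemma}
\label{lem:event}
With probability at least $1-\delta/2$, all episodes are good.
\end{lemma}

In a good episode, the definitions give, at each such pair,
\begin{align}
\label{eq:good}
\hat P(s')\le P(s')\quad(s'\ne s_\infty),\qquad
\hat P(s_\infty)\le(S-1)\epsilon_n,\qquad
F-2\epsilon_n\le\hat F\le F.
\end{align}
Fix an episode $k$. Given the past, let $\hat Z$ be the return of $\hat\pi^{(k)}$ in $\hM^{(k)}$. Let $Z=\sum_tr_t$ and $Z'=\sum_t\rho_t$ be the true and reported returns of the episode actually played.

\begin{lemma}
\label{lem:optimism}
In a good episode, $\Phi(\pi^*)\le\Phi(\hat Z)$.
\end{lemma}
\begin{proof}
Run $\pi^*$ in $\M$, generating each reward as $F^\dagger(v)$ with a fresh uniform $v$. A second agent starts in the same state and copies the actions. While the two share a state, the second agent receives $\hat F^\dagger(v)\ge F^\dagger(v)$. When the first moves to $s'$, the second follows with probability $\hat P(s')/P(s')$. Otherwise it jumps to $s_\infty$ and receives $1$ at every later step.

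Given the joint past and the action, each step of the second agent has the law prescribed by $\hM^{(k)}$. Its path is therefore an episode of $\hM^{(k)}$ under the policy $\PP[a_t=a\mid\text{its own history}]$. Its return is never below that of the first agent. The last claim of Lemma~\ref{lem:linear} and the optimality of $\hat\pi^{(k)}$ finish the proof.
\end{proof}

At step $t$, the symbols $P,\hat P,F,\hat F$ refer to the pair $(s_t,a_t)$, and $n_t$ is the number of its samples used in $\hM^{(k)}$. Let $\mathcal F_t$ contain everything up to and including the choice of $a_t$. For $u:[0,T]\to[0,1]$, with $V^u$ defined from $\hat\pi^{(k)}$ and $\hM^{(k)}$, put
\begin{align*}
f_t(r)=\sum_{s'}\hat P(s')\,V^u(\xi_t,a_t,r,s')\in[0,1],
\qquad
\Delta_t^u=\int f_t\,d\hat F-\E[f_t(\rho_t)\mid\mathcal F_t].
\end{align*}

\begin{lemma}
\label{lem:telescope}
In a good episode, $\E_ku(\hat Z)-\E_ku(Z')\le\E_k\sum_{t=1}^T\big((S-1)\epsilon_{n_t}+\Delta_t^u\big)$.
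\end{lemma}
\begin{proof}
The left side equals $\sum_t\E_k[V^u(\xi_t)-V^u(\xi_{t+1})]$. By the definition of $V^u$, we have $\E_kV^u(\xi_t)=\E_k\int f_t\,d\hat F$. By (\ref{eq:good}) and $0\le V^u\le1$,
\begin{align*}
\E[V^u(\xi_{t+1})\mid\mathcal F_t,\rho_t]=\sum_{s'}P(s')\,V^u(\xi_t,a_t,\rho_t,s')\ge f_t(\rho_t)-(S-1)\epsilon_{n_t}.
\end{align*}
Subtract and sum over $t$.
\end{proof}

These two lemmas already handle the original version.

\begin{lemma}
\label{lem:original}
In cases (a) and (b), a good episode has regret at most $L_GT\,\E_k\sum_t3S\epsilon_{n_t}$.
\end{lemma}
\begin{proof}
Here $Z'=Z$ and $\Delta_t^u=\int f_t\,d(\hat F-F)$. By Lemma~\ref{lem:optimism}, the regret is at most $L_GT(\E_ku(\hat Z)-\E_ku(Z))$, with $u$ from (\ref{eq:monotone}) in case (a) and from (\ref{eq:linear}) in case (b). By Lemma~\ref{lem:telescope}, it suffices to show that $\Delta_t^u\le(2S+1)\epsilon_{n_t}$. This is trivial if $n_t=0$.

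In case (a), each set $\{f_t>y\}$ is an upper interval of $[0,1]$. Its masses under $\hat F$ and $F$ differ by at most $2\epsilon_{n_t}$, and we integrate over $y\in[0,1]$. In case (b), each atom has masses under $\tilde F$ and $F$ that differ by at most $2\epsilon_{n_t}$, and $\hat F$ arises from $\tilde F$ by moving mass at most $\epsilon_{n_t}$. So $\hat F$ and $F$ are within $(2S+1)\epsilon_{n_t}$ in total variation.
\end{proof}

For the rank version, give a reward $r$ with tag $\theta$ the \emph{label} $v=(1-\theta)F(r^-)+\theta F(r)$. This is the distributional transform~\cite{rusch}: the label is uniform on $(0,1)$, and $r=F^\dagger(v)$ almost surely. The learner's ranks are almost surely the ranks of the labels. Let $v_{(1)}<\dots<v_{(m)}$ be the $m=m_t$ labels held at $(s_t,a_t)$ just before $r_t$ arrives. Put $v_{(0)}=0$, $v_{(m+1)}=1$ and
\begin{align*}
d_t=\max_{0\le i\le m+1}\Big|v_{(i)}-\frac i{m+1}\Big|.
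\end{align*}
We use the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality~\cite{massart}. It states that the uniform distance between a CDF and the empirical CDF of $n$ independent samples from it exceeds $\lambda$ with probability at most $2e^{-2n\lambda^2}$.

\begin{lemma}
\label{lem:ranks}
In case (c), for fixed $k$, $t$ and $u$, each of the events $d_t>\epsilon_{m_t}$ and $\Delta_t^u>\epsilon_{m_t}$ has unconditional probability at most $2e^{-\ell}$.
\end{lemma}
\begin{proof}
Let $\mathcal G\subseteq\mathcal F_t$ be generated by all states, actions, draws $\tau$ and released samples so far, together with the planner's coins if it has any. It determines $m$, $\hat F$ and $f_t$.

Given $\mathcal G$, the sorted lists of held labels at the different pairs are independent sorted uniform samples. This follows by induction over the steps of the algorithm. Inserting a label reveals only its rank, and the rank of the last of several independent uniform variables is independent of their sorted list. Drawing an action, a state, or $\tau$ given the rank uses only revealed information and fresh randomness. A release reveals information about one list only, and empties that list.

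Now condition on $\mathcal G$. If $m=0$, then $d_t=\Delta_t^u=0$. Otherwise, since $\frac{i-1}m\le\frac i{m+1}\le\frac im$ for $1\le i\le m$, the quantity $d_t$ is at most the uniform error of the empirical CDF of the held labels. DKW gives the first claim.

Let $h_j\in[0,1]$ be the average of $f_t\circ\hat F^\dagger$ over $I_j$; it is determined by $\mathcal G$. Given $\mathcal F_t$, the new label has rank $j$ with probability $w_j=v_{(j+1)}-v_{(j)}$. Summation by parts gives
\begin{align*}
\Delta_t^u=\sum_{j=0}^m\Big(\frac1{m+1}-w_j\Big)h_j=\sum_{i=1}^m\Big(v_{(i)}-\frac i{m+1}\Big)(h_i-h_{i-1}).
\end{align*}
Given $\mathcal G$, the vector $(w_0,\dots,w_m)$ is uniform on the simplex. Sorting the $h_j$ therefore does not change the law of this sum. For sorted $h_j$ the sum is at most $d_t$, so the second claim follows from the first.
\end{proof}

Write $\Delta_t^x$ for $\Delta_t^u$ with $u=\one(\cdot>x)$, and collect the exceptional events in
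\begin{align*}
\eta_k=\E_k\sum_{t=1}^T\Big(\one(d_t>\epsilon_{m_t})+\frac1T\int_0^T\one(\Delta_t^x>\epsilon_{m_t})\,dx\Big).
\end{align*}

\begin{lemma}
\label{lem:general}
In case (c), a good episode has regret at most $L_GT\big(\eta_k+\E_k\sum_t((S+1)\epsilon_{n_t}+3\epsilon_{m_t})\big)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:optimism}, the regret is at most $[\Phi(\hat Z)-\Phi(Z')]+[\Phi(Z')-\Phi(Z)]$. By Lemmas~\ref{lem:linear} and~\ref{lem:telescope}, this is at most
\begin{align*}
L_G\int_0^T\E_k\sum_t\big((S-1)\epsilon_{n_t}+(\Delta_t^x)_+\big)\,dx+L_G\,\E_k\sum_t(\rho_t-r_t)_+.
\end{align*}
Let $v$ be the label of $r_t$ and $j$ its rank. Since $v\ge v_{(j)}$ and $\frac1{m+1}\le\epsilon_m$, we have $\tau_t\le v+d_t+\epsilon_{m_t}$. If $r_t\le z<\rho_t$, then (\ref{eq:galois}) and (\ref{eq:good}) give $v\le F(z)$ and $\tau_t>F(z)-2\epsilon_{n_t}$. This confines $v$ to an interval of length $2\epsilon_{n_t}+d_t+\epsilon_{m_t}$. Integrating over $z\in[0,1]$,
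\begin{align*}
\E[(\rho_t-r_t)_+\mid\mathcal F_t]\le2\epsilon_{n_t}+d_t+\epsilon_{m_t}.
\end{align*}
To conclude, use $T\ge1$ and apply $y\le\epsilon_{m_t}+\one(y>\epsilon_{m_t})$, valid for $y\le1$, to $d_t$ and $(\Delta_t^x)_+$.
\end{proof}

Summing Lemma~\ref{lem:original} or Lemma~\ref{lem:general} over the episodes gives Theorem~\ref{thm:main}; see Appendix~\ref{app:sum}.

\section{Conclusion}

The regret bound of~\cite{bmsx} follows from a coupling, a telescoping sum and the DKW inequality, once the policy's reaction to rewards is under control. Backward induction provides that control for concave weightings, and ranks provide it in general. We have not settled whether tie-breaking alone can rescue the original algorithm when $G$ is not concave and the rewards take many values.

\appendix
\section{Remaining Proofs for Section~\ref{sec:proof}}
\label{app}

\subsection{Proof of Lemma~\ref{lem:event}}

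Visit counts depend on the data, so we control all sample sizes at once. Draw in advance an i.i.d.\ sequence of outcomes for each pair, to be used in order of visits. The rewards and the indicators of the $S-1$ possible next states form at most $S^2A$ real i.i.d.\ sequences in total. Fix one, and let $\kappa_n\le1$ be the uniform error of the empirical CDF of its first $n$ terms. It suffices to have $\sqrt n\,\kappa_n\le\sqrt{\ell/2}$ for $1\le n\le KT$.

Group these $n$ by the value of $\lfloor6\sqrt{n\ell}\rfloor$, which gives at most $6\sqrt{KT\ell}$ groups. If $n'$ is the least member of the group of $n$, then $n-n'\le\sqrt n/(3\sqrt\ell)$. Since $n\kappa_n\le n'\kappa_{n'}+n-n'$, we get $\sqrt n\,\kappa_n\le\sqrt{n'}\kappa_{n'}+1/(3\sqrt\ell)$. By DKW at $n'$, the group contains a violation with probability at most
\begin{align*}
2\exp\Big(-2\big(\sqrt{\ell/2}-1/(3\sqrt\ell)\big)^2\Big)\le2e^{1-\ell}.
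\end{align*}
By (\ref{eq:large}), the total failure probability is at most
\begin{align*}
S^2A\cdot6\sqrt{KT\ell}\cdot2e^{1-\ell}=2eS\sqrt{T\ell/K}\,\delta\le\frac{e\,\delta}{4\sqrt S}<\frac\delta2.\tag*{$\square$}
\end{align*}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:sum}

Let $B=\sqrt{S^3AKT\ell}$, so that the claimed bound is $8L_GTB$. By (\ref{eq:large}), $B>8S^3AT\ell$. Hence each of $3S^2AT$, $3ST\ell$ and $2T$ is at most $B/10$.

Let $X_k\in[0,3ST]$ be the sum over $t$ in Lemma~\ref{lem:original} or Lemma~\ref{lem:general}, and set $\eta_k=0$ in cases (a) and (b). If all episodes are good, the regret is at most $L_GT\sum_k(\E_kX_k+\eta_k)$.

\textbf{Counting visits.}
Consider a pair that is visited $N\ge1$ times in all. At its $i$th visit, $n_t\ge(i-T)/2$ in either version. Its terms $\epsilon_{n_t}$ therefore add up to at most $T+2\sqrt{\ell N}$.

In the rank version, a batch of $b$ visits contributes $\sum_{m=0}^{b-1}\epsilon_m\le\sqrt{2\ell b}$ to the sum of the $\epsilon_{m_t}$. Let $p$ be the largest power of two not exceeding $N$. The completed batches have sizes $1,1,2,4,\dots$ with total $p$, and the last batch has size $N-p$. Thus $\sum\sqrt b\le(1+\sqrt2)\sqrt p+\sqrt{N-p}\le\sqrt{8N}$, and the terms $\epsilon_{m_t}$ add up to at most $4\sqrt{\ell N}$.

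By Cauchy--Schwarz, the sum of $\sqrt{\ell N}$ over all pairs is at most $W=\sqrt{(S-1)AKT\ell}$. So, on every sample path,
\begin{align*}
\sum_kX_k\le3S^2AT+\max\{6S,\,2S+14\}\,W\le6.5B,
\end{align*}
where we used $(2S+14)\sqrt{S-1}\le6.4\,S^{3/2}$ for integers $S\ge2$.

\textbf{Conditional expectations.}
Put $C=3ST$. By convexity, $e^{-y/4}\le1-0.22y$ on $[0,1]$, so $\E_ke^{-X_k/(4C)}\le e^{-0.22\,\E_kX_k/C}$. It follows that $\exp\big(\sum_k(0.22\,\E_kX_k-X_k/4)/C\big)$ has mean at most one. By Markov's inequality, except with probability $e^{-\ell}\le\delta/12$,
\begin{align*}
\sum_k\E_kX_k\le\frac{6.5B/4+C\ell}{0.22}\le7.9B.
\end{align*}
By Lemma~\ref{lem:ranks}, $\E\sum_k\eta_k\le4KTe^{-\ell}\le T\delta/3$. Hence $\sum_k\eta_k\le2T\le B/10$, except with probability $\delta/6$. Together with Lemma~\ref{lem:event}, this bounds the regret by $8L_GTB$, except with probability $\delta/2+\delta/12+\delta/6<\delta$. \qed

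\end{document}
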